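# A Short Proof of Worst-Case Error Correction in the Hopfield Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—Komlós and Paturi showed that a Hopfield network storing $m$ independent uniformly random $n$-bit patterns corrects a linear number of arbitrarily placed errors. We give a shorter proof. When $\alpha=m/n$ is below a small absolute constant, the following hold with probability $1-O(1/\log n)$, for all stored patterns at once:

- From every state within distance $0.025n$ of a pattern, the synchronous dynamics comes within distance $e^{-1/(4\alpha)}n$ of it in $O(\min\{\log(n/m),\log\log n\})$ steps, and stays there.
- If $m<n/(4\log n)$, every such state reaches the pattern itself in $O(\log\log n)$ synchronous steps.

A single inequality for averages of the noise does all the work except the removal of the last wrong bit, which needs only Hoeffding's inequality. Asynchronous convergence, from a smaller constant radius, follows as well.

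**Keywords**—Associative memory, Hopfield model, Domain of attraction, Worst-case errors, Large deviations.

## 1. INTRODUCTION

An associative memory should recover a stored word from a damaged copy. In the model of Hopfield (1982), the words are superimposed in one matrix of weights, and recovery proceeds by repeated threshold decisions. Each stored word therefore acts as noise for all the others. An adversary who knows the weights can place the damage so as to amplify this noise.

Komlós and Paturi (1988) proved that the memory withstands such an adversary, provided that the words are random and their number is at most a small multiple of their length. This paper gives a simpler, self-contained proof of their error-correction theorem. We obtain the same residual error, the same order of convergence time and the same threshold $n/(4\log n)$ for exact recall. The radius is $0.025$, against their $0.024$.

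Section 2 defines the model and Section 3 reviews earlier work. Section 4 states the results and explains the simplification. Section 5 contains the proofs.

## 2. THE MODEL

A *state* is a vector in $\{-1,1\}^n$. The *fundamental memories* $v^1,\dots,v^m$ are independent uniformly random states. They determine the weight matrix $W$ by

$$w_{ij}=\sum_{\mu=1}^m v_i^\mu v_j^\mu\quad(i\ne j),\qquad w_{ii}=0.$$

A *synchronous* step replaces the state $y$ by $Ty=\operatorname{sign}(Wy)$, with $\operatorname{sign}(0)=1$. An *asynchronous* step replaces one coordinate $y_i$ by $(Ty)_i$. Any order of asynchronous steps is allowed, as long as every coordinate is chosen infinitely often.

A state $y$ is *stable* if $Ty=y$. Its *energy* is $\mathcal E(y)=-\frac12y^{\mathsf T}Wy$.

### Notations

We write $d$ for Hamming distance and $[n]$ for $\{1,\dots,n\}$. Logarithms are natural, and

$$\alpha=m/n,\qquad \varepsilon=e^{-1/(4\alpha)},\qquad h(p)=-p\log p-(1-p)\log(1-p),$$

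with $h(0)=h(1)=0$. The condition $m<n/(4\log n)$ is equivalent to $\varepsilon n<1$.

The symbol $o(1)$ denotes a quantity bounded in absolute value by a function of $\alpha$ alone that tends to $0$ as $\alpha\to0$. Since $n\ge1/\alpha$, both $1/n$ and $(\log n)/n$ are $o(1)$.

## 3. PREVIOUS RESULTS

### 3.1. Stable States and Energy Barriers

McEliece, Posner, Rodemich, and Venkatesh (1987) showed that all fundamental memories are stable with high probability when $m<n/(4\log n)$. For small fixed $\alpha$, Newman (1988) showed that each of them is surrounded by an energy barrier.

### 3.2. Random Errors

McEliece et al. also treated randomly placed errors. Burshtein (1994, 1998) extended this analysis to convergence in several steps and to small fixed $\alpha$. These results concern most starting states near a memory, so they do not cover adversarial errors.

### 3.3. Worst Case Errors

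The proof of Komlós and Paturi (1988) rests on two large deviation lemmas and three corollaries. One lemma bounds the norm of a sum of random vectors, and the other bounds the scalar product of two sums over disjoint sets. The noise is cut into pieces to which these apply. The outcome is a joint inequality in $\alpha$ and the error rates before and after a step, whose verification is left to the reader. Their Section 6.2 contains a shorter argument, but it assumes a stability margin and gives time $\log n$ instead of $\log\log n$.

Komlós and Paturi (1993) and Löwe and Vermet (2015) study networks on more general graphs, using an exponential moment bound for quadratic forms in random signs. On the complete graph, Löwe and Vermet recover time $O(\log\log n)$ for $m=cn/\log n$, with $c$ and the radius unspecified.

## 4. PRESENT WORK

### 4.1. Summary

We start as Komlós and Paturi do, by averaging the input over the neurons that are wrong after one step. The noise in this average has two parts: one already present at the memory, and one caused by the current errors. Three things then shorten the argument.

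- **One bound covers both parts.** Since $W$ has zero diagonal, the noise between any two sets of neurons is centered, even when the sets overlap. Nothing has to be cut into disjoint pieces.
- **The two parts are estimated at different set sizes.** An average over a set is also an average of averages over its subsets of any given size. We choose this size separately for each part. The joint inequality is thus replaced by two independent substitutions.
- **The last wrong bit needs no estimate of its own effect.** It changes each input by at most $2m$, which the usual proof of stability already tolerates.

The probabilistic tools are not new. Comparison with Gaussian moments is used by Komlós and Paturi (1988). Inequality (3) below is a variant of their 1993 bound (see Löwe & Vermet, 2015, Theorem 4.1), and the tail computation after it is that of Laurent and Massart (2000). The stability estimate goes back to McEliece et al., and the barrier argument to Newman and to Komlós and Paturi. We prove all of these in the form needed. We do not treat the explicit energy-level bounds or the extraneous memories of the 1988 paper.

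### 4.2. Results

There are absolute constants $\alpha_0,\rho_1,C>0$ with the following property. **Whenever $1\le m\le\alpha_0n$, the four statements below hold with probability $1-O(1/\log n)$, simultaneously for all fundamental memories $v$ and all states $y$.** The implied constant is absolute.

**Main Lemma (One Step).** *Let $k=\rho n=d(y,v)\le n/40$, and let $k'=d(Ty,v)$. Then:*

*(a) $k'\le\max\{m,\ 0.995k\}$;*

*(b) $k'\le\max\{1,\ \varepsilon n,\ 10^6h(\rho)(\alpha+h(\rho))\,k\}$;*

*(c) if $m<n/(4\log n)$ and $k\le1$, then $k'=0$.*

Part (b) is the one-step bound of Komlós and Paturi, apart from the entry $1$, which amounts to rounding their bound up to an integer. By (c), this rounding has no effect on the theorems.

**Theorem 1 (Error Correction).** *If $d(y,v)\le n/40$, then $d(T^ty,v)\le\varepsilon n$ for all $t\ge C\min\{\log(n/m),\log\log n\}$.*

In particular, no stable state $y$ satisfies $\varepsilon n<d(y,v)\le n/40$.

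**Theorem 2 (Exact Recall).** *If $m<n/(4\log n)$ and $d(y,v)\le n/40$, then $T^ty=v$ for all $t\ge C\log\log n$.*

**Theorem 3 (Asynchronous Recall).** *If $d(y,v)\le\rho_1n$, then every asynchronous run from $y$ ends in a stable state within distance $\varepsilon n$ of $v$. If $m<n/(4\log n)$, this state is $v$.*

## 5. PROOFS

Fix a fundamental memory $v$, and let $\mu$ range over the other $m-1$ memories. The variables $\xi_i^\mu=v_iv_i^\mu$ are independent uniform signs, and

$$v_iw_{ij}v_j=1+\sum_\mu\xi_i^\mu\xi_j^\mu\qquad(i\ne j).$$

Define the *noise* sent to neuron $i$ by a set $K\subseteq[n]$ as

$$N_i(K)=\frac1n\sum_\mu\ \sum_{j\in K\setminus\{i\}}\xi_i^\mu\xi_j^\mu .$$

Suppose that $y$ differs from $v$ exactly on $K$, where $|K|=\rho n$. Then $v_jy_j=1-2\cdot\mathbf 1_K(j)$, so

$$\frac{v_i(Wy)_i}{n}\ \ge\ 1-\frac1n-2\rho+N_i([n])-2N_i(K).\tag{1}$$

### 5.1. A Large Deviation Bound

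For integers $1\le r\le n$ and $0\le k\le n$, put

$$\ell=\ell(r,k)=1.01\left(h\Big(\frac rn\Big)+h\Big(\frac kn\Big)+\frac{\log n}{n}\right),\qquad
\Delta(r,k)=\Big(1+\sqrt{k/r}\Big)\Big(\ell+\sqrt{2\alpha\ell}\Big).$$

**Lemma 1.** *With probability $1-O(n^{-0.01})$, for every fundamental memory, all $I,K\subseteq[n]$ and every integer $1\le r\le|I|$,*

$$\left|\frac1{|I|}\sum_{i\in I}N_i(K)\right|\le\Delta(r,|K|).\tag{2}$$

*Proof:* The average over $I$ is the mean of the averages over its $r$-element subsets, so it suffices to treat $|I|=r$. We may also assume $k=|K|\ge1$. Put $c=|I\cap K|$ and $\sigma=r+\sqrt{rk}$. Then $n\sum_{i\in I}N_i(K)$ is a sum of $m-1$ independent copies of

$$X=\sum_{i\in I,\ j\in K,\ i\ne j}\xi_i\xi_j=Q(\xi)-c,\qquad\text{where } Q(\xi)=\Big(\sum_{i\in I}\xi_i\Big)\Big(\sum_{j\in K}\xi_j\Big).$$

The expectation of a monomial in independent uniform signs is nonnegative, and is at most its expectation at a standard Gaussian vector $g$. Hence $\mathbb EX^p\ge0$ and $\mathbb EQ(\xi)^p\le\mathbb EQ(g)^p$ for all integers $p\ge0$.

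Diagonalizing $Q$ along the orthogonal vectors $\mathbf 1_I/\sqrt r\pm\mathbf 1_K/\sqrt k$ gives

$$Q(g)=\lambda_+Z_+^2+\lambda_-Z_-^2,\qquad \lambda_\pm=\tfrac12\big(c\pm\sqrt{rk}\big),$$

with $Z_\pm$ independent standard Gaussians. Let $0\le u<1$ and $\theta=u/\sigma$. Then $|2\theta\lambda_\pm|\le u$, so $\mathbb Ee^{\theta|Q(g)|}<\infty$ and exponential series may be compared term by term. Since $\lambda_++\lambda_-=c$,

$$\mathbb Ee^{-\theta X}\le\mathbb Ee^{\theta X}
\le\prod_\pm\frac{e^{-\theta\lambda_\pm}}{\sqrt{1-2\theta\lambda_\pm}}
=\exp\Big(\sum_\pm\sum_{p\ge2}\frac{(2\theta\lambda_\pm)^p}{2p}\Big)
\le\exp\frac{u^2}{2(1-u)}.\tag{3}$$

Put $q=\sqrt{2\ell/\alpha}$, so that $nr\Delta(r,k)=\sigma m(q+q^2/2)$, and take $u=q/(1+q)$. By Markov's inequality, (2) fails for the given memory and sets with probability at most

$$2\exp\Big(-um\big(q+q^2/2\big)+\frac{mu^2}{2(1-u)}\Big)=2e^{-mq^2/2}=2e^{-n\ell}.$$

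There are at most $e^{nh(j/n)}$ sets of size $j$, and $nh(j/n)\ge\min\{j,n-j\}$ by concavity. The total probability of failure is therefore at most

$$2m\,n^{-1.01}\Big(\sum_{j=0}^ne^{-0.01\,nh(j/n)}\Big)^2=O(n^{-0.01}).\qquad\blacksquare$$

### 5.2. Proofs of the Results

From now on we assume that (2) holds and that $\alpha_0$ is sufficiently small.

*Proof of the Main Lemma:* Let $K$ and $I$ be the sets on which $y$ and $Ty$, respectively, differ from $v$. The left side of (1) is nonpositive for $i\in I$, while $1-1/n-2\rho\ge0.949$. If $|I|\ge\max\{r,s\}$, we can average (1) over $I$ and apply (2) twice, with subset size $s$ for $N_i([n])$ and subset size $r$ for $N_i(K)$. This proves, for all $r,s\in[n]$,

$$\Delta(s,n)+2\Delta(r,k)<0.949\quad\Longrightarrow\quad k'<\max\{r,s\}.\tag{4}$$

We assume $k\ge1$ below. For $k=0$ we have $N_i(K)=0$, and the same argument applies with $r=1$ and the term $2\Delta(r,k)$ deleted.

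*The first term.* Let $2\le s\le m+1$ and $x=\log(n/s)$. We have $nh(s/n)\le s(x+1)$ and $\log n=x+\log s\le s(x+1)/2$. Thus $\ell(s,n)\le1.515(x+1)e^{-x}$, and

$$\Delta(s,n)\le(1+e^{-x/2})\Big(1.515(x+1)e^{-x/2}+\sqrt{3.03\,\alpha(x+1)}\Big).$$

Since $x\ge\log\frac1{2\alpha}$, it follows that

$$\Delta(s,n)\le\sqrt{3.03\,\alpha x}+o(1)\qquad\text{whenever }\alpha x\le\tfrac14.\tag{5}$$

*The second term.* Let $r=\lceil\gamma k\rceil$ with $0<\gamma\le1$. Then $\ell(r,k)\le\ell(k,k)$ and $1+\sqrt{k/r}\le2/\sqrt\gamma$, so

$$\Delta(r,k)\le\Delta(k,k)/\sqrt\gamma.\tag{6}$$

Now $\ell(k,k)=2.02h(\rho)+o(1)$. Also $\ell(k,k)\le4h(\rho)$, because $(\log n)/n\le h(1/n)\le h(\rho)$. These give, respectively,

$$\Delta(k,k)\le4.04\,h(\rho)+o(1),\qquad \Delta(k,k)^2\le128\,h(\rho)(\alpha+h(\rho)).\tag{7}$$

(a) Take $s=m+1$ and $\gamma=0.995$. Here $\alpha x\le\alpha\log(1/\alpha)=o(1)$ and $h(\rho)\le h(1/40)<0.117$. By (5)–(7), the sum in (4) is at most

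$$\frac{8.08\times0.117}{\sqrt{0.995}}+o(1)\le0.948+o(1).$$

So (4) applies and gives (a).

(b) Take $s=\max\{1,\lfloor\varepsilon n\rfloor\}+1$ and $\gamma=10^6h(\rho)(\alpha+h(\rho))$. We have $s\le m+1$ because $\varepsilon\le\alpha$, and $\alpha x\le\frac14$ because $s>\varepsilon n$. If $\gamma\le1$, then by (5)–(7) the sum in (4) is at most

$$\sqrt{3.03/4}+\frac{2\sqrt{128}}{1000}+o(1)\le0.9+o(1),$$

and (4) gives (b). If $\gamma>1$, then $\rho$ exceeds a positive absolute constant. Hence $k\ge m$, and (a) gives $k'\le k<\gamma k$.

(c) We have $v_i(Wv)_i=n-1+nN_i([n])$. Conditioned on the signs $\xi_i^\mu$ at neuron $i$, the last term is a sum of fewer than $mn$ independent uniform signs. For $a>0$, a sum of at most $M$ such signs is $\le-a$ with probability at most $e^{-a^2/(2M)}$ (Hoeffding, 1963). Since $\varepsilon n<1$,

$$P\big(v_i(Wv)_i\le2m\big)\le\exp\Big(-\frac{(n-3m)^2}{2mn}\Big)\le e^3\varepsilon^2<\frac{e^3}{n^2}.$$

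Sum over the $mn$ choices of $v$ and $i$. Outside an event of probability at most $e^3\alpha=O(1/\log n)$, every $v_i(Wv)_i$ exceeds $2m$. Changing one coordinate of the state changes each input by at most $2m$, because $|w_{ij}|\le m$. Hence $Ty=v$ whenever $k\le1$. $\blacksquare$

*Proof of Theorems 1 and 2:* Write $p_t=d(T^ty,v)/n$ and $\delta=\max\{\varepsilon,1/n\}$. Since $h(\rho)/\sqrt\rho\to0$ as $\rho\to0$, we can fix $\eta\in(0,1/40)$ such that

$$10^6h(\rho)(1+h(\rho))\le\sqrt\rho\qquad(0\le\rho\le\eta).$$

We require $\alpha_0\le\eta$.

By (a) and induction, $p_t\le\max\{\alpha,\ 0.995^t/40\}$. So there is an absolute constant $t_0$ such that $p_t\le\eta$ for all $t\ge t_0$. For these $t$, part (b) gives $p_{t+1}\le\max\{\delta,p_t^{3/2}\}$. Therefore

$$p_{t_0+j}\le\max\big\{\delta,\ \eta^{(3/2)^j}\big\}.$$

The right side equals $\delta$ once

$$(3/2)^j\ge\log(1/\delta)=\min\{n/(4m),\ \log n\}.$$

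If $\varepsilon n\ge1$, then $\delta=\varepsilon$ and Theorem 1 follows. If $\varepsilon n<1$, at most one error remains. By (c), the next state and all later states equal $v$. This completes the proof of Theorem 1 and proves Theorem 2. $\blacksquare$

*Proof of Theorem 3:* If $y$ differs from $v$ exactly on a set $K$ of size $k=\rho n\le n/40$, then

$$\frac{\mathcal E(y)-\mathcal E(v)}{2n^2}=\rho(1-\rho)+\frac1n\sum_{i\in K}N_i([n]\setminus K).$$

For $k\ge1$, by (2), the identity $\ell(k,n-k)=\ell(k,k)$ and (7), the last term has absolute value at most

$$\rho\,\Delta(k,n-k)\le\sqrt\rho\,\Delta(k,k)\le4.04\sqrt\rho\,h(\rho)+o(1).$$

For $\rho\le\eta$ this is at most $\rho/4+o(1)$, by the choice of $\eta$. Thus

$$\frac\rho2-o(1)\le\frac{\mathcal E(y)-\mathcal E(v)}{2n^2}\le2\rho+o(1)\qquad(0\le\rho\le\eta).$$

Set $\rho_1=\eta/5$. For small $\alpha_0$, every state at distance $\lfloor\eta n\rfloor$ from $v$ then has higher energy than every state within distance $\rho_1n$.

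An asynchronous step that flips coordinate $i$ changes the energy by $2y_i(Wy)_i\le0$. Equality is possible only for a flip from $-1$ to $1$. A run therefore never returns to a state it has left, and so it ends in a stable state.

The distance from $v$ changes by at most one per step, so a run started within distance $\rho_1n$ always stays at distance less than $\eta n$. Its final state is fixed by $T$, and by Theorem 1 it lies within distance $\varepsilon n$ of $v$. If $\varepsilon n<1$, it is $v$. $\blacksquare$
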